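# Noisy Pairwise-Comparison Search Beyond Ridge Objectives: The Ambient Dimension Is Paid Only Once

Claude

*Autonomous unpublished manuscript*

## Abstract

Random search finds an $\varepsilon$-stationary point of a smooth nonconvex function on $\mathbb R^d$ with $\mathcal O(d/\varepsilon^2)$ comparisons. El Bakkali El Kadi et al. (2026) replaced $d$ by $k$ for objectives that depend on exactly $k$ fixed directions. We show that it is enough for the gradients to be compressible. If they can be described to accuracy $\varepsilon/64$ with $H$ nats, then $\mathcal O((H/\varepsilon^2+d)/p^2)$ comparisons of advantage $p$ suffice, although the algorithm is never told the code. More generally, if the gradient is within $\eta\le\varepsilon/90$ of a vector field with $k$ degrees of freedom, then $\mathcal O((k+d\eta^2)/(p^2\varepsilon^2))$ comparisons suffice, and this is minimax optimal in high dimension. The model includes approximate active subspaces, and nearly sparse or nearly low-rank gradients whose supports move freely. The method draws two random candidates and always moves to the winner. Its analysis rests on an entropy budget for the whole trajectory.

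## 1. Introduction

Let $f:\mathbb R^d\to\mathbb R$ have an $L$-Lipschitz gradient and satisfy $f(0)-\inf f\le\Delta$. An optimizer starts at the origin and may only ask a noisy oracle which of two points has the smaller value. It seeks a point with $\|\nabla f(x)\|\le\varepsilon$. Throughout,
$$Q:=L\Delta/\varepsilon^2$$
is, up to a constant, the number of steps that gradient descent needs in the worst case.

Without further structure, $\mathcal O(dQ)$ exact comparisons suffice (Tang et al., 2024). Recent work treats gap-dependent noise and nonsmooth objectives (Chayti et al., 2026; Chen et al., 2026). For large models, however, a cost of $d$ queries per gradient step cannot explain why random search works at all.

El Bakkali El Kadi et al. (2026) explain it through the ridge model $f(x)=g(Ax)$ with $\operatorname{rank}A=k$. Their Noisy-Comparison Random Search (NCRS) accepts a Gaussian perturbation when the oracle prefers it to the current point, and uses $\mathcal O(kQ/p^2)$ comparisons. They name two cases that this theory leaves open: the structure may be only approximate, and the active subspace may move during optimization. Both occur in language models, whose gradients have decaying spectra (Li et al., 2022) and changing low-rank parts (Zhao et al., 2024).

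Two lines of work come closest to these cases. The first replaces $d$ by a bound on the Hessian trace (Malladi et al., 2023; Yue et al., 2023; see Peng et al., 2026, for lower bounds in that setting). But a perturbation with an arbitrarily small gradient can raise the trace to order $dL$. The second learns the subspace first. Cosson et al. (2023) obtain $\mathcal O(kQ+kd)$ exact directional derivatives in this way, for one fixed approximate subspace.

The difficulty is visible in a single step. A perturbation $\mathcal N(0,\alpha^2I_d)$ gains about $\alpha\varepsilon$, while a residual gradient of norm $\eta$ can cost $\alpha\eta\sqrt d$. A one-step descent inequality therefore fails once $\eta\gg\varepsilon/\sqrt d$. We show that this cost cannot recur often. It requires the law of the iterate to be sharply concentrated where the curvature is large, and one binary decision per step cannot maintain such concentration.

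**Table 1.** Queries needed for $\varepsilon$-stationarity, with $\ell=\log(8dQ)$.

| Method | Objective / oracle | Complexity |
|---|---|---|
| Tang et al. (2024) | Smooth; exact rankings | $\mathcal O(dQ)$ |
| Cosson et al. (2023) | Fixed approximate subspace; directional derivatives | $\mathcal O(kQ+kd)$ |
| NCRS | Exact ridge; advantage $p$ | $\mathcal O(kQ/p^2)$ |
| NCRS (Proposition 4.3) | $k=1$, $\eta\asymp\varepsilon\sqrt{\ell/d}$; exact comparisons | $\Omega(dQ/\ell)$ |
| **This paper** | Gradients covered by $e^H$ balls of radius $\varepsilon/64$ | $\mathcal O((HQ+d)/p^2)$ |
| **This paper** | Dimension $k$ at distortion $\eta\le\varepsilon/90$ | $\mathcal O((kQ+d\eta^2/\varepsilon^2)/p^2)$ |
| **Any algorithm** | Same class | $\Omega(\min\{d,\,kQ+d\eta^2/\varepsilon^2\}/p^2)$ |

### 1.1 Intrinsic Dimension via Compressible Gradients

We write $\|\cdot\|_*$ for the nuclear norm and $D\xi$ for the Jacobian of $\xi$. From now on, $g$ denotes a standard Gaussian vector. The Gaussian width of a set $\mathcal E$ is $w(\mathcal E)=\mathbb E\sup_{e\in\mathcal E}\langle e,g\rangle$. Logarithms are natural.

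**Assumption 1.1 (Dimension $k$ at distortion $\eta$).** There is a Lipschitz field $\xi:\mathbb R^d\to\mathbb R^d$ such that
$$\|D\xi(x)\|_*\le kL\ \text{ for almost every }x,\qquad \|\nabla f(x)-\xi(x)\|\le\eta\ \text{ for every }x.$$
We let $w\le\eta\sqrt d$ be the Gaussian width of the set of residuals $\nabla f(x)-\xi(x)$.

The field $\xi$ need not be a gradient, and the algorithm does not know it. Exact ridge objectives satisfy the assumption with $\xi=\nabla f$ and $\eta=0$. So do objectives with $\|\nabla^2f\|_*\le kL$. The following examples impose nothing on the Hessian beyond $L$-smoothness.

**Proposition 1.2.** Let $\delta>0$. Assumption 1.1 holds in each of these cases.

**(a)** Every gradient is within $\delta$ of a fixed union of $M$ affine subspaces of dimension at most $r\ge0$. Then $k=r+4\log M$ and $\eta=\sqrt2\,\delta$.

**(b)** Every gradient is within $\delta$ of some $r$-sparse vector, in a fixed orthonormal basis. Then $k=2r$ and $\eta=\sqrt2\,\delta$.

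**(c)** The variable is a $d_1\times d_2$ matrix, and every gradient is within Frobenius distance $\delta$ of some matrix of rank at most $r$. Then $k=2r(d_1+d_2)$ and $\eta=\sqrt2\,\delta$.

**(d)** $\|\nabla f\|_1\le G$ in a fixed orthonormal basis. Then any $\eta>0$ is allowed, with $k=G^2/\eta^2$ and $w\le G\sqrt{2\log(2d)}$.

### 1.2 Stochastic Comparison Oracles

We use both oracle models of El Bakkali El Kadi et al. (2026). Each call uses fresh randomness, and a positive answer $R(x,y)$ favors $y$. Answers on exact ties are arbitrary.

**Assumption 1.3 (Uniform margin).** The answer $R(x,y)\in\{\pm1\}$ equals $\operatorname{sign}(f(x)-f(y))$ with probability at least $\frac12+p$.

**Assumption 1.4 (Gap-dependent confidence).** The answer lies in $[-1,1]$. With $u=f(x)-f(y)$,
$$\mathbb E[\operatorname{sign}(u)R(x,y)]\ge\rho(|u|),\qquad \mathbb E[R(x,y)^2]\le C_0\,\rho(|u|).$$
Here $\rho$ is nondecreasing, and $\rho(t)\ge c_0t$ on $[0,r_0]$ for some $c_0,r_0>0$.

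### 1.3 Our Contributions

**(1) An additive price for the ambient dimension.** Under Assumption 1.1, Two-Candidate Random Search (TCRS) needs $\mathcal O(kQ+w^2/\varepsilon^2)$ iterations. The second term is at most of order $d$, and it is multiplied by neither $Q$ nor $k$. For an arbitrary smooth objective, the bound holds with $k$ replaced by the rate–distortion function of the gradient along the trajectory.

**(2) Gap-dependent confidence.** The same iteration bound holds under Assumption 1.4. This extends the $\mathcal O(k^2/\varepsilon^4)$ ridge guarantee to approximate and moving structure.

**(3) Matching lower bounds.** The term $w^2/(p^2\varepsilon^2)$ is necessary for every convex residual set. The whole bound is minimax optimal when $d\ge kQ$. In contrast, constant-step NCRS loses almost a factor $d$ under a very small residual.

The update rule is the classical $(1,2)$ evolution strategy (Beyer, 2001), and Oyman et al. (1998) observed that accept/reject rules can be slow in narrow valleys. Our proof combines three earlier ideas:

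- Feedback can reduce entropy only by the information it carries (Touchette and Lloyd, 2000).
- Fisher information can be bounded on average without any mixing (Balasubramanian et al., 2022).
- A vector field of controlled divergence can certify the progress of a noisy method (Zhang et al., 2017).

## 2. Uniform-Margin Ranking Oracle: TCRS Analysis

### 2.1 Convergence Analysis for Compressible Gradients

**Two-Candidate Random Search.** The method compares two independent perturbations of the current point with each other. It never queries the current point and never stays there.

> **Algorithm 1 (TCRS).** Input: step size $\alpha$, iterations $T$, votes $N$. Set $\theta^0=0$.
>
> For $t=0,\dots,T-1$:
> 1. Draw independent candidates $x_+,x_-\sim\mathcal N(\theta^t,2\alpha^2I_d)$.
> 2. Query $R(x_-,x_+)$ a total of $N$ times.
> 3. Set $\theta^{t+1}=x_+$ if the answers have a positive sum, and $\theta^{t+1}=x_-$ otherwise.

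**The search distribution.** For $s\in(2t,2t+2]$, define
$$Z_s=\theta^t+\alpha\sqrt{s-2t}\;g,\qquad \gamma_s=\mathcal N(0,\alpha^2sI_d),$$
with $g$ independent of $\theta^t$. Thus $Z_{2t+2}$ has the law of one candidate. If all decisions were coin flips, $Z_s$ would have law $\gamma_s$.

The analysis needs structure only on average under these laws, and the structure may change with $s$.

**Assumption 2.1 (Structure along the trajectory).** For each $s\in(0,2T]$ there is a Lipschitz field $\xi_s$ with
$$\mathbb E\|D\xi_s(Z_s)\|_*\le kL,\qquad \mathbb E\|\nabla f(Z_s)-\xi_s(Z_s)\|^2\le\eta^2.$$

Assumption 1.1 implies Assumption 2.1. When only the latter is assumed, we set $w=\eta\sqrt d$.

**An entropy budget.** Let $q_s$ be the density of $Z_s$, and identify $\gamma_s$ with its density. Define
$$K(s)=\mathrm{KL}(q_s\,\|\,\gamma_s),\qquad J(s)=\mathbb E\Big\|\nabla\log\frac{q_s}{\gamma_s}(Z_s)\Big\|^2.$$
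The first lemma involves neither $f$ nor $d$.

**Lemma 2.2.** For any rule that selects one of the two candidates,
$$K(s)\le\frac{s\log2}{2}\qquad\text{and}\qquad\int_0^{2T}J(s)\,ds\le\frac{4T\log2}{\alpha^2}.$$

This controls the total increase of $f$ caused by drawing candidates.

**Lemma 2.3.** Under Assumption 1.1 or 2.1,
$$\sum_{t=0}^{T-1}\mathbb E\big[f(Z_{2t+2})-f(\theta^t)\big]\le\alpha^2kLT+2.1\,\alpha\eta T+\alpha w\sqrt{2T}.$$

Only the last term can depend on $d$, and it grows like $\sqrt T$. The gain from selecting the winner grows like $T$. To state that gain, call the vote *$\zeta$-reliable* if it picks the better candidate with probability at least $3/4$ whenever the two values differ by more than $\zeta$.

**Lemma 2.4.** Under Assumption 1.1 or 2.1, a $\zeta$-reliable vote satisfies
$$\frac{\alpha}{\sqrt{2\pi}}\Big(\mathbb E\|\nabla f(\theta^{t+1})\|-3.6\,\eta-5.7\,\alpha kL\Big)\le\mathbb E\big[f(Z_{2t+2})-f(\theta^{t+1})\big]+\zeta.$$

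Adding the two estimates gives the main result.

**Theorem 2.5.** Let $f$ be $L$-smooth with $f(0)-\inf f\le\Delta$, and let Assumption 1.1 or 2.1 hold. Under Assumption 1.3, TCRS with $N=\lceil p^{-2}\rceil$ and any $\alpha>0$ satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|\le\frac{3\Delta}{\alpha T}+9\alpha kL+9\eta+\frac{4w}{\sqrt T}.$$

**Remark 2.6 (Comparison complexity).** Suppose that
$$\eta\le\frac{\varepsilon}{45},\qquad T\ge\max\Big\{675\,kQ,\ \frac{400\,w^2}{\varepsilon^2}\Big\},\qquad\alpha=\frac{15\Delta}{\varepsilon T}.\tag{1}$$
Then each term is at most $\varepsilon/5$, so a uniformly random iterate has expected gradient norm at most $\varepsilon$. For $kQ\ge1$, the smallest such $T$ gives
$$NT=\mathcal O\Big(\frac{kL\Delta+w^2}{p^2\varepsilon^2}\Big),\qquad w^2\le d\eta^2.$$
Given the budget $T$, the step size does not depend on $k$, $L$, $\eta$ or $w$.

**Remark 2.7 (Examples).** For one approximate subspace, the count is at most $\mathcal O((kQ+d)/p^2)$. The $kd$ queries used to learn the subspace are therefore unnecessary.

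If the gradients are covered by $e^H$ balls of radius $\varepsilon/64$, Proposition 1.2(a) with $r=0$ gives $\mathcal O((HQ+d)/p^2)$. The unknown centers have $de^H$ coordinates in total.

If $\|\nabla f\|_1\le G$, the count is $\mathcal O\big(G^2(Q+\log d)/(p^2\varepsilon^2)\big)$, and the basis need not be known. Estimating each gradient by one-bit compressed sensing, as in Cai et al. (2022), requires the basis and pays the logarithm at every step.

### 2.2 Arbitrary Smooth Objectives

For a random vector $X$, define the rate–distortion function
$$H(X,\delta)=\inf\big\{I(X;\widehat X):\ \widehat X\text{ takes finitely many values},\ \mathbb E\|X-\widehat X\|^2\le\delta^2\big\},$$
where $I$ is mutual information. The next statement has no structural hypothesis.

**Theorem 2.8.** Let $f$ be any $L$-smooth function with $f(0)-\inf f\le\Delta$, and run TCRS as in Theorem 2.5. For $\delta>0$, put $H_\delta=\sup_{0<s\le2T}H(\nabla f(Z_s),\delta)$. Then
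$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|\le\frac{3\Delta}{\alpha T}+\inf_{\delta>0}\Big\{36\,\alpha LH_\delta+\delta\Big(13+6\sqrt{d/T}\Big)\Big\}.$$

**Remark 2.9 (Moving active subspaces).** Let $P_s$ project onto the top $k$ eigenvectors of $\mathbb E[\nabla f(Z_s)\nabla f(Z_s)^\top]$. Its range is the active subspace of Constantine et al. (2014) for the law of $Z_s$. Taking $\xi_s=P_s\nabla f$ verifies Assumption 2.1, with $\eta^2$ equal to the supremum over $s$ of the sum of the remaining eigenvalues. Theorem 2.5 charges nothing for the motion of $P_s$.

## 3. Gap-Dependent Confidence Oracle: TCRS Analysis

Lemmas 2.2 and 2.3 do not depend on the oracle. Only the number of votes changes.

**Theorem 3.1.** Let $f$ be as in Theorem 2.5, and let Assumption 1.4 hold. With the parameters (1) and $N=\lceil4C_0/\rho(\Delta/T)\rceil$, TCRS satisfies
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|\le\varepsilon.$$

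**Remark 3.2.** We have $\rho(\Delta/T)\ge c_0\min\{r_0,\Delta/T\}$. For fixed $L,\Delta,c_0,C_0,r_0$ and $k\ge1$, the total is therefore $NT=\mathcal O((k+w^2)^2/\varepsilon^4)$. At $\eta=0$ this is the bound of El Bakkali El Kadi et al. (2026).

## 4. Lower Bounds

All objectives in this section are $L$-smooth with $f(0)-\inf f\le\Delta$. We assume $d\ge3$ and $Q\ge10$. A randomized adaptive algorithm *solves* a class if it outputs an $\varepsilon$-stationary point with probability at least $1/2$, for every objective in the class and every oracle satisfying Assumption 1.3.

**Theorem 4.1.** Consider an algorithm that makes at most $n$ comparisons.

**(a)** Let $\mathcal E\subset\mathbb R^{d-1}$ be compact and convex, with $0\in\mathcal E$ and $\max_{e\in\mathcal E}\|e\|\le\varepsilon$. If the algorithm solves the class of objectives whose gradients lie in some rotation of $[-2\varepsilon,0]\times\mathcal E$, then
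$$n\ge\frac1{4p^2}\Big(\frac{w(\mathcal E)^2}{20\,\varepsilon^2}-1\Big).$$

**(b)** Let $1\le k\le d$ and $0\le\eta\le\varepsilon$. If the algorithm solves the class defined by Assumption 1.1, then
$$n\ge\frac1{4p^2}\Big(\frac{\min\{d,\ kQ+d\eta^2/\varepsilon^2\}}{540}-1\Big).$$

**Remark 4.2 (Minimax rate and tolerance).** Apply Remark 2.6 at accuracy $\varepsilon/2$, followed by Markov's inequality. For $k\ge1$, $\eta\le\varepsilon/90$ and $1080\le kQ\le d$, the minimax complexity under Assumption 1.1 is then
$$\Theta\Big(\frac{kL\Delta+d\eta^2}{p^2\varepsilon^2}\Big).$$

Part (a) shows that the second term is needed even for one fixed active direction. So, in the range $\eta\le\varepsilon/90$, the ridge rate $\mathcal O(kQ/p^2)$ survives exactly when $\eta=\mathcal O(\sqrt{kL\Delta/d})$. Taking $\mathcal E$ to be a ball of radius $\varepsilon/128$ shows that the additive $d$ in Remark 2.7 is needed even for $H=\mathcal O(1)$.

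Changing the update rule is also essential. With exact comparisons, NCRS draws $g_t\sim\mathcal N(0,I_d)$ and moves from $\theta^t$ to $\theta^t+\alpha g_t$ only if this does not increase $f$.

**Proposition 4.3.** Let $\ell=\log(8dQ)$ and $12\varepsilon\sqrt{\ell/d}\le\eta\le\varepsilon$. There is an objective whose gradients are within $\eta$ of a fixed line, with the following property. For every constant step size, with probability at least $0.99$, no iterate of noiseless NCRS with index below $dQ/(256\ell)$ is $\varepsilon$-stationary.

At $\eta=12\varepsilon\sqrt{\ell/d}$, with $d/\ell$ large, TCRS solves the same instance in $\mathcal O(Q+\ell)$ iterations.

## 5. Limitations and Conclusion

**Limitations.** The distortion must be a small constant fraction of $\varepsilon$, and we have not optimized that fraction. Residuals proportional to the gradient norm are covered only through Assumption 2.1. The lower bound on the term $kQ$ requires $d\ge kQ$, and it uses an objective of small Hessian trace that is not an exact ridge function. We make no optimality claim for the confidence oracle. Proposition 4.3 concerns constant step sizes. TCRS is not monotone in $f$.

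**Conclusion.** Comparison-based random search does not need a fixed subspace, or a small Hessian trace, to avoid paying $d$ queries per gradient step. Its cost per step is bounded by the description length of the gradient at the target accuracy. The remaining directions add a single charge of at most order $d$, and in the worst case this charge is unavoidable.

## Appendix A. Preliminaries

### A.1 Gaussian Inequalities

Let $\gamma=\mathcal N(0,I_d)$. Inside a divergence, a random vector stands for its law. We use four standard facts.

**(F1) Entropy dissipation** (Bakry et al., 2014, Chapter 5). Let $X$ have a bounded density with respect to $\gamma$. Put $X_\tau=e^{-\tau}X+\sqrt{1-e^{-2\tau}}\,g$, with $g$ independent of $X$. Let $h_\tau$ be the density of $X_\tau$ with respect to $\gamma$, and let $\mathcal I(\tau)=\mathbb E\|\nabla\log h_\tau(X_\tau)\|^2$. Then $\mathcal I$ is nonincreasing on $(0,\infty)$, and
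$$\mathrm{KL}(X\|\gamma)-\mathrm{KL}(X_\tau\|\gamma)=\int_0^\tau\mathcal I(u)\,du.$$

**(F2) Transportation** (Talagrand, 1996). Any $X$ can be coupled with $g\sim\gamma$ so that $\mathbb E\|X-g\|^2\le2\,\mathrm{KL}(X\|\gamma)$.

**(F3) Poincaré inequality in $L^1$** (Pisier, 1986). If $F:\mathbb R^d\to\mathbb R^m$ is Lipschitz and $g,g'\sim\gamma$ are independent, then
$$\mathbb E\|F(g)-\mathbb EF(g)\|\le\tfrac\pi2\,\mathbb E\|DF(g)g'\|.$$
The right side is at most $\frac\pi2\mathbb E\|DF(g)\|_*$. For $m=1$ it equals $\sqrt{\pi/2}\;\mathbb E\|\nabla F(g)\|$.

**(F4) Concentration.** If $F:\mathbb R^d\to\mathbb R$ is $\Lambda$-Lipschitz and $u\ge0$, then $\Pr(F(g)\le\mathbb EF(g)-u)\le e^{-u^2/(2\Lambda^2)}$. Also, $\mathbb E\|g\|\ge\sqrt{m-1}$ in $\mathbb R^m$.

### A.2 From Codes to Vector Fields

Let $A_1,\dots,A_M$ be affine subspaces of dimension at most $r$. Let $\nu$ be a positive probability vector, and let $\lambda>0$. Define
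$$e_i(v)=v-\operatorname{proj}_{A_i}(v),\qquad\pi_i(v)=\frac{\nu_i\exp(-\lambda\|e_i(v)\|^2)}{\sum_j\nu_j\exp(-\lambda\|e_j(v)\|^2)},$$
$$\Pi(v)=v-\sum_i\pi_i(v)e_i(v),\qquad S(v)=\sum_i\pi_i(v)\|e_i(v)\|^2.$$

**Lemma A.1.** The map $\Pi$ is smooth, and
$$\|v-\Pi(v)\|^2\le S(v),\qquad\|D\Pi(v)\|_*\le r+2\lambda S(v).$$
Moreover, for every probability vector $\mu$,
$$S(v)\le\sum_i\mu_i\|e_i(v)\|^2+\lambda^{-1}\mathrm{KL}(\mu\|\nu).\tag{2}$$

*Proof.* The first bound is Jensen's inequality.

Let $P_i$ project onto the linear part of $A_i$, and put $\bar e=\sum_i\pi_ie_i$. We have $De_i=I-P_i$ and $\nabla\pi_i=-2\lambda\pi_i(e_i-\bar e)$. Hence
$$D\Pi=\sum_i\pi_iP_i+2\lambda\sum_i\pi_i(e_i-\bar e)(e_i-\bar e)^\top.\tag{3}$$
This matrix is positive semidefinite, and its trace is at most $r+2\lambda S$.

By the Gibbs variational principle, $\mu=\pi(v)$ minimizes the right side of (2). The minimum equals $S(v)+\lambda^{-1}\mathrm{KL}(\pi(v)\|\nu)\ge S(v)$. ∎

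**Proof of Proposition 1.2.** (a) If $M=1$, compose $\nabla f$ with the projection onto the subspace. Otherwise take $\nu$ uniform and $\lambda=\delta^{-2}\log M$. Apply (2) with $\mu$ concentrated on a nearest subspace. This gives $S(\nabla f(x))\le2\delta^2$.

Set $\xi=\Pi\circ\nabla f$. Then $\|\nabla f-\xi\|\le\sqrt2\,\delta$, and the chain rule gives $\|D\xi\|_*\le(r+4\log M)L$ almost everywhere. The field is locally Lipschitz with a bounded derivative, so it is Lipschitz.

For the other parts we use one observation. If an $L$-Lipschitz field takes values in a set of Hausdorff dimension at most an integer $m$, then $\operatorname{rank}D\xi\le m$ almost everywhere, and hence $\|D\xi\|_*\le mL$. Indeed, suppose that some minor of order $m+1$ were nonzero on a set of positive measure. Fubini's theorem and the area formula would then give a coordinate projection of the image with positive $(m+1)$-dimensional measure, which is impossible.

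(b), (c) Let $\xi(x)$ be obtained by soft-thresholding the coordinates, or the singular values, of $\nabla f(x)$ at level $\beta=\delta/\sqrt r$. Soft-thresholding is a proximal map, so $\xi$ is $L$-Lipschitz.

The sorted magnitudes satisfy $\sum_{i>r}\sigma_i^2\le\delta^2$, so at most $2r$ of them exceed $\beta$. Also
$$\|\nabla f-\xi\|^2=\sum_i\min\{\sigma_i,\beta\}^2\le r\beta^2+\delta^2=2\delta^2.$$
The $2r$-sparse vectors form a set of dimension at most $2r$. The matrices of rank at most $2r$ form a set of dimension at most $2r(d_1+d_2)$. The observation now applies.

(d) Soft-threshold at $\beta=\eta^2/G$. At most $G/\beta=G^2/\eta^2$ coordinates survive. The residual has squared Euclidean norm at most $\beta G=\eta^2$, and $\ell_1$ norm at most $G$. Thus $w\le G\,\mathbb E\|g\|_\infty\le G\sqrt{2\log(2d)}$. ∎

## Appendix B. Convergence Analysis of TCRS

Write the candidates as $x_\pm=\theta^t+\alpha(a_t\pm b_t)$, where $a_t,b_t$ are independent standard Gaussians. Then
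$$y^t:=\theta^t+\alpha a_t,\qquad\theta^{t+1}=y^t+\alpha\sigma_tb_t,\qquad\sigma_t\in\{\pm1\}.$$
The midpoint $y^t$ has the law of $Z_{2t+1}$ and is independent of $b_t$. Whatever rule chooses $\sigma_t$, every Borel set $B$ satisfies
$$\Pr(\sigma_tb_t\in B\mid y^t)\le\Pr(b_t\in B)+\Pr(-b_t\in B)=2\gamma(B).\tag{4}$$

**Proof of Lemma 2.2.** Put $K_0=0$ and $K_t=\mathrm{KL}(\theta^t\|\gamma_{2t})$ for $t\ge1$. By (4) and induction, the law of $\theta^t$ is at most $2^t\gamma_{2t}$ for $t\ge1$.

*Selection.* The chain rule and (4) give
$$\mathrm{KL}\big((y^t,\sigma_tb_t)\,\big\|\,\gamma_{2t+1}\otimes\gamma\big)\le K(2t+1)+\log2.$$
The map $(y,b)\mapsto y+\alpha b$ sends the reference measure to $\gamma_{2t+2}$. By data processing,
$$K_{t+1}\le K(2t+1)+\log2.\tag{5}$$

*Diffusion.* Fix $t\ge1$ and $s\in(2t,2t+2]$. Apply (F1) to $X=\theta^t/(\alpha\sqrt{2t})$ at time $\tau=\frac12\log(s/2t)$. Then $X_\tau$ has the law of $Z_s/(\alpha\sqrt s)$. Moreover, $\mathcal I(\tau)=\alpha^2sJ(s)$ and $d\tau=ds/(2s)$. It follows that $J$ is nonincreasing on $(2t,2t+2]$, and that
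$$K(s)=K_t-\frac{\alpha^2}2\int_{2t}^sJ(u)\,du.\tag{6}$$
Both statements also hold for $t=0$, where $K=J=0$.

*Summation.* Equations (5) and (6) give
$$K_{t+1}\le K_t+\log2-\frac{\alpha^2}2\int_{2t}^{2t+1}J(s)\,ds.$$
Thus $K(s)\le K_t\le t\log2\le\frac s2\log2$. Since $K_T\ge0$, summing over $t$ yields
$$\sum_{t=0}^{T-1}\int_{2t}^{2t+1}J(s)\,ds\le\frac{2T\log2}{\alpha^2}.$$
By monotonicity, the integral of $J$ over $(2t+1,2t+2]$ is at most its integral over $(2t,2t+1]$. This proves the second bound. ∎

**Proof of Lemma 2.3.** Gaussian integration by parts is valid for Lipschitz fields. It gives
$$\frac d{ds}\mathbb Ef(Z_s)=\frac{\alpha^2}2\,\mathbb E\operatorname{div}\nabla f(Z_s)$$
on each interval $(2t,2t+2)$. So the sum in the lemma equals
$$\frac{\alpha^2}2\int_0^{2T}\mathbb E\operatorname{div}\nabla f(Z_s)\,ds.\tag{7}$$

Fix $s$ and write $\nabla f=\xi_s+e$. The first part contributes
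$$\mathbb E\operatorname{div}\xi_s(Z_s)\le\mathbb E\|D\xi_s(Z_s)\|_*\le kL.$$

The residual $e$ is Lipschitz, and $q_s$ is a Gaussian convolution with Gaussian tails. We may therefore integrate by parts against $q_s$. Using $\nabla\log\gamma_s(z)=-z/(\alpha^2s)$ and Cauchy–Schwarz,
$$\mathbb E\operatorname{div}e(Z_s)=-\mathbb E\langle e(Z_s),\nabla\log q_s(Z_s)\rangle\le\eta\sqrt{J(s)}+\frac{\mathbb E\langle e(Z_s),Z_s\rangle}{\alpha^2s}.$$

By (F2) and Lemma 2.2, we can couple $Z_s/(\alpha\sqrt s)$ with a standard Gaussian $g$ at mean squared distance at most $s\log2$. Under this coupling, $\mathbb E\langle e(Z_s),g\rangle\le w$. This follows from the definition of width under Assumption 1.1, and from Cauchy–Schwarz under Assumption 2.1. Hence
$$\mathbb E\langle e(Z_s),Z_s\rangle\le\alpha\sqrt s\,\big(w+\eta\sqrt{s\log2}\big).$$

Combining these bounds,
$$\mathbb E\operatorname{div}\nabla f(Z_s)\le kL+\eta\sqrt{J(s)}+\frac w{\alpha\sqrt s}+\frac{\eta\sqrt{\log2}}\alpha.$$
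Lemma 2.2 and Cauchy–Schwarz give $\int_0^{2T}\sqrt{J(s)}\,ds\le T\sqrt{8\log2}/\alpha$. Thus (7) is at most
$$\alpha^2kLT+\big(\sqrt{2\log2}+\sqrt{\log2}\big)\alpha\eta T+\alpha w\sqrt{2T}.$$
The constant in parentheses is less than $2.1$. ∎

**Proof of Lemma 2.4.** Put $A=\frac12(f(x_+)-f(x_-))$, so that
$$f(\theta^{t+1})=\tfrac12\big(f(x_+)+f(x_-)\big)+\sigma_tA.$$
If $2|A|>\zeta$, reliability gives $\mathbb E[\sigma_tA\mid x_\pm]\le-|A|/2$. Otherwise $\sigma_tA\le|A|\le-|A|/2+\zeta$. Each candidate has the law of $Z_{2t+2}$, so
$$\tfrac12\mathbb E|A|\le\mathbb E\big[f(Z_{2t+2})-f(\theta^{t+1})\big]+\zeta.\tag{8}$$

It remains to bound $\mathbb E|A|$ from below. Write $\xi=\xi_{2t+2}$, condition on $y^t=y$, and define
$$m=\mathbb E_b\,\xi(y+\alpha b),\qquad V(y)=\mathbb E_b\|\nabla f(y+\alpha b)-m\|.$$
Apply (F3) to $b\mapsto\xi(y+\alpha b)$ and then average over $y^t$. With the triangle inequality, this gives
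$$\mathbb EV(y^t)\le\eta+\tfrac\pi2\alpha kL.\tag{9}$$

Next let $F(b)=f(y+\alpha b)-\alpha\langle m,b\rangle$. Then $A-\alpha\langle m,b_t\rangle=\frac12(F(b_t)-F(-b_t))$. By symmetry and (F3),
$$\mathbb E\big[\,|A-\alpha\langle m,b_t\rangle|\ \big|\ y\big]\le\mathbb E_b|F(b)-\mathbb EF|\le\sqrt{\pi/2}\;\alpha V(y).$$
Since $\mathbb E|\langle m,b_t\rangle|=\sqrt{2/\pi}\,\|m\|$, we obtain
$$\mathbb E\big[\,|A|\ \big|\ y\big]\ge\alpha\sqrt{2/\pi}\,\Big(\|m\|-\tfrac\pi2V(y)\Big).$$

Finally, (4) implies $\mathbb E[\|\nabla f(\theta^{t+1})\|\mid y]\le\|m\|+2V(y)$. Therefore
$$\tfrac12\mathbb E|A|\ge\frac\alpha{\sqrt{2\pi}}\Big(\mathbb E\|\nabla f(\theta^{t+1})\|-\big(2+\tfrac\pi2\big)\mathbb EV(y^t)\Big).$$
Insert (8) and (9), and use $2+\frac\pi2<3.6$ and $\frac\pi2(2+\frac\pi2)<5.7$. ∎

**Proof of Theorem 2.5.** Sum Lemma 2.4 over $t$. By Lemma 2.3 and $f(0)-\mathbb Ef(\theta^T)\le\Delta$, the right sides add up to at most
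$$\Delta+\alpha^2kLT+2.1\,\alpha\eta T+\alpha w\sqrt{2T}+\zeta T.$$
Multiply by $\sqrt{2\pi}/(\alpha T)$ and use $\sqrt{2\pi}<2.51$. For any $\zeta$-reliable vote, this gives
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(\theta^t)\|\le\frac{3\Delta}{\alpha T}+9\alpha kL+9\eta+\frac{4w}{\sqrt T}+\frac{3\zeta}\alpha.\tag{10}$$
Under Assumption 1.3, Hoeffding's inequality bounds the error probability of the vote by $e^{-2Np^2}\le e^{-2}<1/4$ on every untied pair. So we may take $\zeta=0$. ∎

**Proof of Theorem 2.8.** Fix $\delta>0$ with $H_\delta<\infty$, and fix $H>H_\delta$. For each $s$, put $X=\nabla f(Z_s)$. Choose a finitely valued $\widehat X$ with $I(X;\widehat X)\le H$ and $\mathbb E\|X-\widehat X\|^2\le\delta^2$.

Apply Lemma A.1 with $r=0$. Take the $A_i$ to be the values of $\widehat X$, take $\nu$ to be its law, and set $\lambda=H/\delta^2$. The differences $e_i-e_j$ are constant, so (3) shows that $\Pi$ is Lipschitz.

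In (2), let $\mu$ be the conditional law of $\widehat X$ given $X$, and take expectations:
$$\mathbb ES(X)\le\delta^2+I(X;\widehat X)/\lambda\le2\delta^2.$$
Thus $\xi_s=\Pi\circ\nabla f$ verifies Assumption 2.1 with $k=4H$ and $\eta=\sqrt2\,\delta$. Apply Theorem 2.5, let $H\downarrow H_\delta$, and take the infimum over $\delta$. ∎

## Appendix C. Gap-Dependent Confidence Oracle

**Proof of Theorem 3.1.** Put $\zeta=\Delta/T$, and consider a pair whose values differ by $u>\zeta$. Multiply each answer by the correct sign. The resulting variables are independent, with mean at least $\rho(u)$ and variance at most $C_0\rho(u)$. By Chebyshev's inequality, their sum is nonpositive with probability at most
$$\frac{C_0}{N\rho(u)}\le\frac{C_0}{N\rho(\zeta)}\le\frac14.$$
The vote is therefore $\zeta$-reliable. Under (1), each of the five terms in (10) is at most $\varepsilon/5$. ∎

## Appendix D. Proofs of the Lower Bounds

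**The hard objectives.** Write $x=(v,z)\in\mathbb R\times\mathbb R^{d-1}$. Let $h\ge0$ satisfy $h(0)=0$ and $\|\nabla h\|\le\varepsilon$, and let $\nabla h$ be $(L/2)$-Lipschitz. Put $\kappa=10\varepsilon^2/L\le\Delta$. Define
$$\psi(u)=\int_0^{\max\{u,0\}}\min\{1,t/\kappa\}\,dt,\qquad\phi(v,z)=\Delta-2\varepsilon v+h(z),\qquad f=\psi\circ\phi.$$
Then $f\ge0$, $f(0)\le\Delta$, and
$$\nabla f=\psi'(\phi)\,\big(-2\varepsilon,\nabla h(z)\big).\tag{11}$$
Since $\|\nabla\phi\|^2\le5\varepsilon^2$, the gradient of $f$ has Lipschitz constant at most $5\varepsilon^2/\kappa+L/2=L$.

At an $\varepsilon$-stationary point, (11) forces $\psi'(\phi)\le\frac12$, and so $\phi\le\kappa/2\le\Delta/2$. Hence
$$\|\nabla f(v,z)\|\le\varepsilon\quad\Longrightarrow\quad2\varepsilon v\ge\Delta/2+h(z).\tag{12}$$

**Lemma D.1.** Let $\mathcal E$ be a nonempty compact subset of the ball of radius $\varepsilon$ about the origin. Suppose that $h(z)\ge\max_{e\in\mathcal E}\langle e,z\rangle-\Delta/4$ for all $z$. Any algorithm that solves all rotations of $f$ with $n$ comparisons satisfies
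$$4p^2n\ge\frac{w(\mathcal E)^2}{20\,\varepsilon^2}-\log2.$$

*Proof.* By (12), all $\varepsilon$-stationary points lie in the cone
$$\mathcal C=\Big\{(v,z):\ \max_{e\in\mathcal E}\langle e,z\rangle-2\varepsilon v<0\Big\},$$
which does not contain the origin. Its defining function is $\sqrt5\,\varepsilon$-Lipschitz and has Gaussian mean $w(\mathcal E)$. By (F4),
$$\gamma(\mathcal C)\le\exp\big(-w(\mathcal E)^2/(10\varepsilon^2)\big).$$

Draw a uniformly random rotation $U$, and use the objective $x\mapsto f(Ux)$. The oracle breaks ties in a fixed way, and reports the resulting sign correctly with probability exactly $\frac12+p$. Let $\mathbb P$ be the joint law of $U$, the algorithm's random seed and the answers. Let $\mathbb P_0$ be their law when the answers are independent fair signs. The algorithm is extended arbitrarily to answer sequences that cannot occur.

The divergence of $\mathrm{Ber}(\frac12+p)$ from $\mathrm{Ber}(\frac12)$ is at most $4p^2$. So the chain rule gives $\mathrm{KL}(\mathbb P\|\mathbb P_0)\le4p^2n$.

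Let $\hat x$ be the output, and let $B=\{U\hat x\in\mathcal C\}$. By assumption, $\mathbb P(B)\ge\frac12$. Under $\mathbb P_0$ the output is independent of $U$, so $\mathbb P_0(B)\le\gamma(\mathcal C)$. Data processing gives
$$\mathrm{KL}(\mathbb P\|\mathbb P_0)\ge\mathbb P(B)\log\frac1{\mathbb P_0(B)}-\log2,$$
and the claim follows. ∎

**Proof of Theorem 4.1.** (a) Take
$$h(z)=\max_{e\in\mathcal E}\big\{\langle e,z\rangle-\|e\|^2/L\big\}.\tag{13}$$
This is the conjugate of a $(2/L)$-strongly convex function with domain $\mathcal E$. Thus $\nabla h$ takes values in $\mathcal E$ and is $(L/2)$-Lipschitz. Since $0\in\mathcal E$, we also have $h\ge0$ and $h(0)=0$.

By (11) and convexity, $\nabla f\in[-2\varepsilon,0]\times\mathcal E$. Since $\varepsilon^2/L\le\Delta/10$, Lemma D.1 applies.

(b) A centered ball of radius $\beta$ in $\mathbb R^{d-1}$ has squared width at least $\beta^2(d-2)\ge\beta^2d/3$. We use two instances.

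The first is (13) with $\mathcal E$ the ball of radius $\eta$. It satisfies Assumption 1.1, with $\xi$ equal to the projection of $\nabla f$ onto the $v$-axis.

For the second, put $\varrho=2d\varepsilon/(kL)$ and
$$h(z)=\varepsilon\Big(\sqrt{\varrho^2+\|z\|^2}-\varrho\Big).$$
Then $0\preceq\nabla^2h\preceq\frac{kL}{2d}I$. Almost everywhere,
$$\|\nabla^2f\|_*\le5\varepsilon^2/\kappa+kL/2\le kL.$$
So Assumption 1.1 holds with $\xi=\nabla f$.

Let $b^2=\min\{1,kQ/(8d)\}$. By Cauchy–Schwarz,
$$\sqrt{\varrho^2+\|z\|^2}\ge\varrho\sqrt{1-b^2}+b\|z\|\ge\varrho-\varrho b^2+b\|z\|.$$
Since $\varepsilon\varrho b^2\le\Delta/4$, Lemma D.1 applies with the ball of radius $\varepsilon b$.

The class is invariant under rotations, so both lower bounds hold. It remains to note that
$$\max\Big\{\frac{d\eta^2}{\varepsilon^2},\ db^2\Big\}\ge\frac19\min\Big\{d,\ kQ+\frac{d\eta^2}{\varepsilon^2}\Big\}$$
and that $20\cdot3\cdot9=540$. ∎

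**Proof of Proposition 4.3.** Use (13) with $\mathcal E$ the ball of radius $\eta$. Direct maximization gives
$$h(z)\ge\min\big\{L\|z\|^2/4,\ \eta\|z\|/2\big\}.$$

Let $T$ be the largest integer below $dQ/(256\ell)$, and split each direction as $g_t=(g_t^v,g_t^z)$. The hypothesis implies $d\ge144\ell$. By (F4) and a union bound, the inequalities
$$|g_t^v|\le\sqrt{2\ell},\qquad\|g_t^z\|\ge\sqrt d/2$$
hold for all $t<T$ with probability at least $1-3Te^{-\ell}\ge0.99$. We work on this event, and put $\alpha_0=32\varepsilon\sqrt{2\ell}/(Ld)$.

*Case 1: $\alpha>\alpha_0$.* For every $t<T$,
$$h(\alpha g_t^z)\ge\min\Big\{\frac{L\alpha^2d}{16},\ \frac{\alpha\eta\sqrt d}4\Big\}>2\varepsilon\alpha\sqrt{2\ell}\ge2\varepsilon\alpha g_t^v.$$
Every proposal from the origin strictly increases $\phi$, and therefore $f$. NCRS stays at the origin, which is not $\varepsilon$-stationary by (12).

*Case 2: $\alpha\le\alpha_0$.* Every iterate up to time $T$ has
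$$v\le T\alpha_0\sqrt{2\ell}=\frac{64\,T\varepsilon\ell}{Ld}<\frac\Delta{4\varepsilon}.$$
By (12) and $h\ge0$, none of these iterates is $\varepsilon$-stationary. ∎
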